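# The Cost of a Jacobian-Free Normal Flow Step

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $F(x)=0$ is a system of $n$ equations in $n+p$ unknowns. The *normal flow method* advances by the minimum-norm solution of the linearized system. When the Jacobian can be applied to vectors but its transpose cannot, the existing implementation finds this step with $p+1$ Krylov solves, $p$ of which are spent on the null space. We determine how many Jacobian–vector products are needed.

Write the Jacobian as $[M\ \ C]$, with $M$ square. Let $M$ range over a family of matrices with bounded norms and bounded inverses that is closed under direct sums and orthogonal similarity, and allow a further similarity of condition number at most two. In the worst case, a step with relative error $\varepsilon$ then costs as much as *one* square solve with relative error $\varepsilon^{p+1}$. This holds up to $O(p)$ products and a change of $\varepsilon$ by a factor polynomial in $p$ and in the number of products.

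The upper bound comes from a new method, *packed GMRES*. The lower bound applies to all randomized methods. The products may be inexact, but all other arithmetic is assumed exact. The same law governs square systems with several right-hand sides, and it shows that block GMRES is not always optimal.

# Chapter 1. Introduction

This paper determines the cost of the linear algebra in Jacobian-free normal flow iterations for $F(x)=0$, where $F:\mathbb R^{n+p}\to\mathbb R^n$.

The normal flow method [18] uses the Moore–Penrose step $-F'(x)^+F(x)$. Simonis [16], extending a construction of Walker [17], developed inexact versions whose inner iterations use only products $F'(x)v$. These versions maintain a basis of the null space and correct each basis vector by its own GMRES solve. The initial basis comes from a singular value decomposition of the full Jacobian. A cheaper treatment of the null space is posed in [16, §5.3] as an open problem for large-scale use.

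One might hope to share work among the $p+1$ solves, or to find the step without finding the null space. We settle both possibilities for Jacobians with a well-conditioned square block. Let $k(\eta)$ be the degree of residual polynomial needed to reduce a residual by the factor $\eta$ throughout a family of square blocks. Under the assumptions of §2.1, and in the sense of Corollary 1, the worst-case cost of a step with relative error $\varepsilon$ is

$$k(\varepsilon^{p+1})+O(p),\qquad\text{rather than}\qquad (p+1)\,k(\varepsilon).$$

The two expressions agree to leading order when convergence is linear, and they can differ greatly when it is superlinear. For fixed $p$ and $\varepsilon\to0$, three model families give the following counts.

| Family of square blocks | Separate or block GMRES | Optimal method |
|---|---|---|
| $\lVert I-M\rVert\le\rho<1$ | $\sim(p+1)\log(1/\varepsilon)/\log(1/\rho)$ | the same |
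| symmetric, eigenvalues among $1+\exp(-j)$ | $\sim(p+1)\sqrt{2\log(1/\varepsilon)}$ | $\sim\sqrt{2(p+1)\log(1/\varepsilon)}$ |
| symmetric, $\ell$ prescribed eigenvalues | $(p+1)\ell$ | at most $\ell+2p$ |

The material falls into three parts. Chapter 2 gives the definitions and reviews earlier work. Chapter 3 presents the new methods, proves the matching lower bounds, and extends both to inexact products. Chapter 4 works out the model families.

# Chapter 2. Overview

## 2.1 Preliminaries

The following conventions are used throughout.

- $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $A^+$ is the pseudo-inverse of $A$.
- $p\ge0$ is the dimension of the null space, and $r=p+1$.
- Polynomials are real, with variable $\lambda$.
- $L$ denotes a sufficiently large constant depending only on the bound $\kappa$ below.

**Definition 1.** A nonempty family $\mathcal M$ of real square matrices is *admissible*, with constant $\kappa$, if it is closed under direct sums and orthogonal similarity, and $\|M\|,\|M^{-1}\|\le\kappa$ for all $M\in\mathcal M$. Set

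$$\|f\|_{\mathcal M}=\sup_{M\in\mathcal M}\|f(M)\|,\qquad E_k=E_k(\mathcal M)=\min\{\|q\|_{\mathcal M}:\deg q\le k,\ q(0)=1\}.$$

The seminorm $\|\cdot\|_{\mathcal M}$ is submultiplicative. For a single matrix, the corresponding minimum $E_k(M)$ is the ideal GMRES value of [8]. Every nonsingular matrix generates an admissible family with the same values $E_k$.

**Definition 2.** For $0<\gamma\le1$, the class $\mathcal P(\mathcal M,p,\gamma)$ consists of the systems $As=b$ with $b\ne0$ and $A=[M\ \ C]\in\mathbb R^{n\times(n+p)}$, where

$$M=SM'S^{-1},\qquad M'\in\mathcal M,\qquad \|S\|\,\|S^{-1}\|\le2,\qquad \|C\|\le\gamma .$$

The order $n$ is unrestricted. A vector $s$ is an *$\varepsilon$-accurate step* if $\|s-A^+b\|\le\varepsilon\|A^+b\|$. We write

$$Z=\varepsilon\,(\varepsilon/\gamma)^p .$$

Some freedom such as $S$ is needed for the problem to be transpose-free. If $M$ were known to be symmetric, then $A^T$ would be available after the $p$ products that reveal $C$.

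**Definition 3.** A *method with $T$ products* receives the dimensions and the right-hand sides. It requests at most $T$ products of the coefficient matrix with vectors, and then returns an answer. Each vector, and the answer, may be any measurable function of the data seen so far and of a random seed.

**Lemma 1.** *Let $A$ and $\tilde A$ have full row rank, with $\|A^+\|,\|\tilde A^+\|\le\mu$. Then*

$$\|\tilde A^+\tilde b-A^+b\|\le\mu\|\tilde b-b\|+2\mu\|\tilde A-A\|\,\|A^+b\| .$$

*Proof.* Write $s=A^+b=A^Ty$, where $\|y\|\le\mu\|s\|$. The bound follows from

$$\tilde A^+\tilde b-s=\tilde A^+(\tilde b-b)+\tilde A^+(A-\tilde A)s-(I-\tilde A^+\tilde A)(A-\tilde A)^Ty. \qquad\square$$

The next lemma uses the determinant argument of Kiefer and Wolfowitz [10].

**Lemma 2.** *Let $\mathcal M$ be admissible and let $D\ge1$ be an integer. There are $M_0\in\mathcal M$ and a unit vector $c$ such that*

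$$\|f\|_{\mathcal M}^2\le2D\,\|f(M_0)c\|^2\qquad\text{whenever }\deg f<D .$$

*Proof.* Let $V$ be the space of polynomials of degree less than $D$, modulo those of seminorm zero. Let $\mathcal G$ be the set of quadratic forms $f\mapsto\|f(M)c\|^2$ on $V$, where $M\in\mathcal M$ and $\|c\|=1$. This set is bounded, and it is convex because $\mathcal M$ is closed under direct sums. Its members have no common null vector, so some finite average of them is positive definite.

Let $G$ maximize the determinant on the closure of $\mathcal G$. For $G'\in\mathcal G$, differentiating $\log\det((1-t)G+tG')$ at $t=0$ gives $\operatorname{tr}(G^{-1}G')\le\dim V\le D$. Hence $G'\preceq DG$. It remains to choose $G_0\in\mathcal G$ so close to $G$ that $G\preceq2G_0$. $\square$

We also use two standard facts about adaptive observation of a random object. In both, each query may depend on earlier answers and on auxiliary randomness independent of the object. Conditioning is on the answers and on that randomness. Each fact follows by induction from the case of one query.

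**(G)** Let $z$ be a centered Gaussian vector with covariance $\Lambda$, and put $\|x\|_\Lambda^2=x^T\Lambda x$. After $z^Tx_1,\dots,z^Tx_l$ are observed, $z^Tw$ is conditionally Gaussian with standard deviation $\operatorname{dist}_\Lambda(w,\operatorname{span}\{x_i\})$.

**(H)** Let $U$ be a uniformly distributed orthogonal matrix. After finitely many vectors $Ux$ or $U^Tv$ are observed, $U$ is conditionally uniform among the orthogonal matrices consistent with them.

## 2.2 Normal Flow with Adapted GMRES

Let the columns of $Y$ be an orthonormal estimate of $\operatorname{Null}F'(x)$, and let $[Q\ \ Y]$ be orthogonal. In these coordinates the Jacobian is

$$A=[M\ \ C],\qquad M=F'(x)Q,\qquad C=F'(x)Y,$$

and the Moore–Penrose step is $A^+b$ with $b=-F(x)$. Left preconditioning does not change this step.

The null-space update in [16, §4.2] solves one system with matrix $M$ for each column of $C$. One more solve gives the step. If $Y$ spans the null space at the previous iterate, then $\|C\|$ is at most the norm of the change in the Jacobian. Thus small $\gamma$ describes an update, while $\gamma=1$ describes a start with no accurate estimate.

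When the transpose is available, conjugate gradients applied to $AA^T$ give an $\varepsilon$-accurate step on our class in at most $L\log(2/\varepsilon)$ products, whatever $p$ is. The dependence on $p$ found below is therefore due to the missing transpose.

## 2.3 Related Methods and Bounds

For one square system, the optimality of Krylov information on orthogonally invariant classes goes back to Chou [6] and Nemirovsky [13]. Dereziński, Epperly and Meyer [7] prove lower bounds for general randomized methods, including a bound of $n$ products without the transpose. Transpose-free computation is studied further in [3, 4, 9]. The use of a random rotation to reduce an adaptive method to a Krylov method appears in [5]. Here we must also account for how the products are divided among several Krylov sequences, and we do so with the determinant of a matrix polynomial. For matrix residual polynomials in block GMRES, see [14].

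The closest precedents for our upper bound are Meyer, Musco and Musco [12] and Kressner and Shao [11]. They show that a small perturbation lets a single-vector or small-block Krylov method find a large invariant subspace of a symmetric matrix. The recurrence in §3.1 has the form produced by the augmented matrices used in exponential integrators [1]. Its small weights recall Kronecker substitution and approximate bilinear algorithms [2]. We know of no earlier form of the $\varepsilon^{p+1}$ law.

# Chapter 3. Methods and Theories

## 3.1 Packed GMRES

We begin with $r$ square systems $Mx_j=b_j$. The method feeds the right-hand sides into a single Krylov sequence, one per product, with rapidly decreasing weights.

**Algorithm PGMRES: Packed GMRES**

> Let $\kappa$, vectors $b_1,\dots,b_r$ with $\|b_j\|\le1$, and tolerances $\eta_j\in(0,1]$ be given.
>
> Set $\omega_1=1$, $\omega_{j+1}=\omega_j\eta_j/(4\kappa)$, and $g_1=b_1$.
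>
> For $t=1$ step 1 until $\infty$ do:
>
> 1. Compute $Mg_t$.
> 2. For each $j$, find $x_j\in\operatorname{span}\{g_1,\dots,g_t\}$ minimizing $\|b_j-Mx_j\|$.
> 3. If $\|b_j-Mx_j\|\le\eta_j$ for every $j$, stop.
> 4. Set $g_{t+1}=Mg_t+\omega_{t+1}b_{t+1}$ if $t<r$, and $g_{t+1}=Mg_t$ otherwise.

Each pass uses one product. For $r=1$ this is GMRES.

**Theorem 1.** *Assume $\|M\|,\|M^{-1}\|\le\kappa$. If*

$$E_k(M)\le\prod_{j=1}^r\frac{\eta_j}{4\kappa^2(k+1)},\tag{3.1}$$

*then Algorithm PGMRES stops after at most $k+r-1$ products.*

*Proof.* Let $q$ attain $E_k(M)$, and write it as a product of factors $1-\lambda/\theta$. If $|\theta|<1/(2\kappa)$, then

$$\|(I-M/\theta)^{-1}\|=\|\theta M^{-1}(I-\theta M^{-1})^{-1}\|\le1 .$$

Deleting all such factors keeps $q$ real and does not increase $\|q(M)\|$. We may therefore assume that there are none. The Taylor series $1/q=\sum_i a_i\lambda^i$ is then majorized by $(1-2\kappa\lambda)^{-k}$, so $|a_i|\le(2\kappa k)^i$.

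Fix $j$, and set $m=r-j+1$ and $h=\sum_{i<m}a_i\lambda^i$. Then $\pi=(1-qh)/\lambda^m$ is a polynomial of degree less than $k$, and

$$\|M^{1-m}h(M)\|\le\kappa^{m-1}\sum_{i<m}(2k)^i\le\big(2\kappa(k+1)\big)^{r-j}.\tag{3.2}$$

With $g_0=0$, define

$$x=\omega_j^{-1}\big(\pi(M)g_r-g_{j-1}\big)\in\operatorname{span}\{g_1,\dots,g_{r+k-1}\}.$$

The recurrence gives $g_r=M^mg_{j-1}+\sum_{i\ge j}\omega_iM^{r-i}b_i$. Consequently,

$$Mx-b_j=\sum_{i>j}\frac{\omega_i}{\omega_j}M^{j-i}b_i-\frac1{\omega_j}M^{1-m}h(M)q(M)g_r .$$

The sum has norm at most $(\eta_j/4)(1+\frac14+\frac1{16}+\cdots)=\eta_j/3$. Also $\|g_r\|\le\frac43\kappa^{r-1}$. By (3.2) and (3.1), the last term has norm at most

$$\frac43\cdot\frac{(4\kappa^2(k+1))^{r-1}}{\eta_1\cdots\eta_{j-1}}\,\|q(M)\|\le\frac{\eta_j}3 .$$

The stopping test is thus satisfied no later than $t=r+k-1$. $\square$

## 3.2 A Packed Method for the Normal Step

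The system $As=b$ is equivalent to $[I\ \ W]s=x_0$, where $W=M^{-1}C$ and $x_0=M^{-1}b$. One run of PGMRES approximates both $W$ and $x_0$.

**Algorithm PNS: Packed Normal Step**

> Let $b$, $\kappa$, $\gamma$ and $\varepsilon$ be given, and set $\eta=\varepsilon/(4\kappa^2\sqrt r)$.
>
> 1. Compute $C$ with $p$ products.
> 2. Apply PGMRES to $b/\|b\|$ with tolerance $\eta$, together with the columns of $C/\gamma$ with tolerance $\eta/\gamma$.
> 3. Undo the scalings to obtain $\tilde x_0$ and $\tilde W$.
> 4. Return $s=[I\ \ \tilde W]^+\tilde x_0$.

The last line requires a $p\times p$ linear solve and no further products. The columns of $\binom{-\tilde W}{I}$ also provide an approximate basis of the null space.

**Theorem 2.** *Assume $\|M\|,\|M^{-1}\|\le\kappa$, $\|C\|\le\gamma$ and $0<\varepsilon\le\gamma\le\kappa$. If*

$$E_k(M)\le Z\big/\big(16\kappa^4(k+1)\sqrt r\big)^r,$$

*then Algorithm PNS returns an $\varepsilon$-accurate step after at most $k+2p$ products.*

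*In particular, let $\mathcal M$ be admissible with constant $\kappa$, and let $\varepsilon\le\gamma\le1$. When PNS is run with the bound $2\kappa$, the conclusion holds throughout $\mathcal P(\mathcal M,p,\gamma)$ provided that*

$$E_k\le Z\big/\big(L(k+1)\sqrt r\big)^r.\tag{3.3}$$

*Proof.* The tolerances are at most one, and their product is $Z/(4\kappa^2\sqrt r)^r$. Theorem 1 bounds the number of products by $p+(k+r-1)=k+2p$.

Let $s_*=A^+b$. Since $\|b\|\le2\kappa\|s_*\|$,

$$\|\tilde x_0-x_0\|\le2\kappa^2\eta\|s_*\|,\qquad \|\tilde W-W\|\le\kappa\sqrt p\,\eta .$$

The pseudo-inverses of $[I\ \ W]$ and $[I\ \ \tilde W]$ have norm at most one. Lemma 1 gives

$$\|s-s_*\|\le(2\kappa^2+2\kappa\sqrt p)\,\eta\,\|s_*\|\le\varepsilon\|s_*\| .$$

For the last assertion, every square block in the class satisfies $\|M\|,\|M^{-1}\|\le2\kappa$ and $E_k(M)\le2E_k$. $\square$

The algorithm does not need to know the family $\mathcal M$.

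## 3.3 Lower Bounds

We now show that (3.3) is necessary, apart from the polynomial factor and an additive $O(p)$ in the count. The proof hides $r$ numbers in a rank-one similarity. An accurate step determines all of them. A method can learn them only by approximating the solutions of $r$ square systems, and a determinant turns those $r$ approximations into one scalar residual polynomial.

Say that a real subspace $\mathcal V\subset\mathbb R[\lambda]^r$ has *order $t$* if it is obtained from the constant vectors in $t$ steps, each of which adjoins $\lambda f$ for some $f$ already present. The entries of its elements have degree at most $t$.

**Lemma 3.** *If the columns of an $r\times r$ polynomial matrix $\Theta$ lie in a space of order $t$, then $\deg\det\Theta\le t$.*

*Proof.* This is clear for $t=0$. If the last step adjoins $\lambda f$, the columns have the form $\theta_j+\alpha_j\lambda f$, where $\alpha_j\in\mathbb R$ and both $\theta_j$ and $f$ lie in a space of order $t-1$. Expand the determinant by multilinearity. Terms that contain $f$ twice vanish, so the degree bound increases by at most one. $\square$

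### 3.3.1 The Random Problem

Fix $T$, and put $D=T+r+1$. Take $M_0$ and $c$ from Lemma 2. Let $\hat M\in\mathcal M$ be the direct sum of $1+r+N$ copies of $M_0$, and let $n$ be its order. One block is labelled $*$. The *core* blocks are labelled $0,\dots,p$, and the other $N$ blocks are *padding*. Let $c_j$ be the copy of $c$ in block $j$, and let $w_j=\hat M^{-1}c_j$.

Let $\Pi$ be the orthogonal projection onto $\operatorname{span}\{M_0^{-1}c,c,\dots,M_0^{\,T}c\}$, where $M_0^{\,T}$ denotes the $T$th power. Its rank is at most $D$. With $\beta=1/(360D)$, define the block diagonal matrix $\Lambda$ by

$$\Lambda=0\ \text{ on block }*,\qquad \Lambda=\frac\beta r\,\Pi\ \text{ on each core block},\qquad \Lambda=\frac\beta N\,\Pi\ \text{ on each padding block}.$$

Then $\Lambda\preceq I$ and $\operatorname{tr}\Lambda\le1/180$.

Let $\xi_1,\dots,\xi_D$ be independent standard Gaussian vectors in $\mathbb R^n$. They will represent queries in directions that a method has not yet seen. Call a subspace $\mathcal K\subset\mathbb R^n$ *reachable* if there is a space $\mathcal V$ of order $T$ such that every $x\in\mathcal K$ has a representation

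$$x=x_*+\sum_{i=0}^pf_i(\hat M)c_i+\sum_{l=1}^Dh_l(\hat M)\xi_l,\tag{3.4}$$

where $x_*$ lies in block $*$, $(f_0,\dots,f_p)\in\mathcal V$, and $\deg h_l\le T$.

**Lemma 4.** *If $N$ is large enough, then with probability at least $9/10$ every reachable $\mathcal K$ satisfies*

$$\prod_{j=0}^p\operatorname{dist}_\Lambda(w_j,\mathcal K)\ge\frac{E_{T+r}}{(240\kappa D^3)^r}.$$

*Proof.* We first control the last sum in (3.4). For $h=(h_1,\dots,h_D)$, let

$$\varphi_i(h)=\Pi\sum_lh_l(M_0)\xi_{l,i},$$

where $\xi_{l,i}$ is block $i$ of $\xi_l$. The linear maps $\varphi_i$ are independent and identically distributed. The quadratic form $B(h)=\mathbb E\|\varphi_i(h)\|^2$ is defined on a space of dimension at most $D^2$, and every $\varphi_i$ vanishes on its kernel.

Choose a $B$-orthonormal basis $h^{(1)},h^{(2)},\dots$ modulo that kernel. By the Cauchy–Schwarz inequality,

$$\frac1r\sum_{\text{core}}\|\varphi_i(h)\|^2\le B(h)\sum_m\frac1r\sum_{\text{core}}\|\varphi_i(h^{(m)})\|^2 .$$

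The factor multiplying $B(h)$ has expectation at most $D^2$, so it is at most $20D^2$ with probability at least $19/20$. For large $N$, the law of large numbers gives $N^{-1}\sum_{\text{padding}}\|\varphi_i(h)\|^2\ge B(h)/2$ for all $h$, also with probability at least $19/20$. When both events occur,

$$\frac1r\sum_{\text{core}}\|\varphi_i(h)\|^2\le\frac{40D^2}N\sum_{\text{padding}}\|\varphi_i(h)\|^2\qquad\text{for all }h.\tag{3.5}$$

Assume (3.5), and let $\mathcal K$ be reachable. For each $j$, choose a point of $\mathcal K$ attaining $d_j=\operatorname{dist}_\Lambda(w_j,\mathcal K)$. Represent it by (3.4), with polynomials $f_{0j},\dots,f_{pj}$ and $h$. Put $\rho_{ij}=\delta_{ij}M_0^{-1}c-f_{ij}(M_0)c$, which lies in the range of $\Pi$. Then

$$\frac{d_j^2}\beta=\frac1r\sum_{\text{core}}\|\rho_{ij}-\varphi_i(h)\|^2+\frac1N\sum_{\text{padding}}\|\varphi_i(h)\|^2\ \ge\ \frac1{80D^2r}\sum_{i=0}^p\|\rho_{ij}\|^2 .$$

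The inequality follows from (3.5) and $\|\rho\|^2\le2\|\rho-\varphi\|^2+2\|\varphi\|^2$.

Now set $\theta_{ij}=\delta_{ij}-\lambda f_{ij}$. These polynomials have degree less than $D$, and $\theta_{ij}(M_0)c=M_0\rho_{ij}$. Lemma 2 gives $\|\theta_{ij}\|_{\mathcal M}^2\le2D\kappa^2\|\rho_{ij}\|^2$. Hence

$$\sum_i\|\theta_{ij}\|_{\mathcal M}\le\big(r\cdot2D\kappa^2\cdot80D^2r\cdot360D\big)^{1/2}d_j\le240\kappa D^3d_j .$$

The columns of $\Theta=(\theta_{ij})$ lie in a space of order $T+r$, and $\Theta(0)=I$. By Lemma 3, $\det\Theta$ has degree at most $T+r$ and value one at zero. Expanding it over permutations and using submultiplicativity, we obtain

$$E_{T+r}\le\|\det\Theta\|_{\mathcal M}\le\prod_j\sum_i\|\theta_{ij}\|_{\mathcal M}\le(240\kappa D^3)^r\prod_jd_j. \qquad\square$$

Fix such an $N$. Put

$$a=\|M_0^{-1}c\|\in[1/\kappa,\kappa],\qquad u=w_*/a .$$

Let $z$ be a centered Gaussian vector with covariance $\Lambda$, and let $U$ be an independent, uniformly distributed orthogonal matrix. Define

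$$P=I+uz^T,\qquad S=UP,\qquad M=S\hat MS^{-1}.$$

Since $z$ vanishes on block $*$, we have $P^{-1}=I-uz^T$.

**Lemma 5.** *Suppose a method is given $Sc_*,Sc_0,\dots,Sc_p$ and makes at most $T$ products with $M$. Its run can be generated, with the correct joint distribution with $z$, so that the following hold for some reachable space $\mathcal K$:*

1. *The vector $z$ is accessed only through adaptive observations $z^Tx$, with the vectors $x$ spanning $\mathcal K$.*
2. *The answer and the vector $Uu$ are functions of those observations and of auxiliary randomness. This randomness is independent of $z$ and includes $\xi_1,\dots,\xi_D$.*

*The same holds with $P=I$. In either case, if the method returns $r$ vectors $x_j\in\mathbb R^n$, one may also arrange that every $U^Tx_j$ belongs to $\mathcal K$.*

*Proof.* We maintain a subspace $\mathcal K$ and reveal both $U|_{\mathcal K}$ and the values of $z$ on $\mathcal K$. Initially $\mathcal K$ is spanned by block $*$ and $c_0,\dots,c_p$. Because $u\in\mathcal K$, the maps $P$ and $P^{-1}$ preserve $\mathcal K$ and are known on it. The initial data are therefore known.

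A request for $Mv$ is answered in two stages.

First, adjoin $U^Tv$ to $\mathcal K$. If $v\notin U\mathcal K$, then by (H) the new unit direction is uniform in $\mathcal K^\perp$, even conditionally on $z$. Generate it by projecting the next unused $\xi_l$ onto $\mathcal K^\perp$ and normalizing. The space then grows by $\xi_l$, and the vector $x=P^{-1}U^Tv\in\mathcal K$ is known.

Second, adjoin $\hat Mx$. By (H), the image under $U$ of any new unit direction is uniform in $(U\mathcal K)^\perp$. Generate it from fresh auxiliary randomness. The answer $Mv=UP\hat Mx$ is now known.

If $x$ has a representation (3.4) with polynomial vector $f$, then $\hat Mx$ has one with $\lambda f$. Each product therefore raises the order of $\mathcal V$, and the degrees of the $h_l$, by at most one. Returned vectors are adjoined by the first stage alone. At most $T+r\le D$ of the vectors $\xi_l$ are used. $\square$

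### 3.3.2 The Bounds

**Theorem 3.** *Let $\mathcal M$ be admissible, $0<\gamma\le1$ and $\varepsilon>0$. Suppose a method with $T$ products returns an $\varepsilon$-accurate step with probability at least $1/2$ on every problem in $\mathcal P(\mathcal M,p,\gamma)$. Then*

$$E_{T+r}\le Z\,\big(L(T+r+1)^3\big)^r.\tag{3.6}$$

*Moreover, $T\ge p$ if $L\sqrt p\,\varepsilon<\gamma$.*

*Proof.* Use the random matrix $M$ above, together with

$$b=S(c_*+c_0),\qquad C=\tfrac\gamma2\,S\,[c_1\ \cdots\ c_p].$$

Markov's inequality gives $\|z\|\le1/3$ with probability at least $19/20$. In that event $\|S\|,\|S^{-1}\|\le4/3$, and the problem belongs to the class. We give the method $C$ free of charge, so that each of its products reduces to one product with $M$.

Put $\zeta_j=z^Tw_j$ for $0\le j\le p$. We first show that, when $\|z\|\le1/3$, an accurate step determines these numbers. Set

$$\psi=\tfrac\gamma2(\zeta_1,\dots,\zeta_p)^T,\qquad \alpha=1+\gamma^2a^2/4 .$$

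The solutions $s=(x,y)$ of $As=b$ are given by

$$U^Tx=\tau u+w_0-\tfrac\gamma2\sum_{j=1}^py_jw_j,\qquad \tau=a+\zeta_0-\psi^Ty .$$

Thus $\tau=(Uu)^Tx$ and $\|s\|^2=\tau^2+a^2+\alpha\|y\|^2$. At the minimum, $\alpha y=\tau\psi$, and so

$$\tau=\frac{a+\zeta_0}{1+\|\psi\|^2/\alpha},\qquad \psi=\frac{\alpha y}\tau,\qquad \zeta_0=\tau-a+\frac{\alpha\|y\|^2}\tau.\tag{3.7}$$

The $w_j$ are orthogonal and have norm $a$. Hence $|\zeta_0|\le a/3$ and $\|\psi\|^2\le\alpha/9$. It follows that $\|A^+b\|\le2a$, and that $(\tau,y)$ lies in the convex set

$$\Omega=[a/2,2a]\times\{y:\|y\|\le a\}.$$

On $\Omega$, the last two expressions in (3.7) have derivatives bounded in terms of $\kappa$ alone.

Given the method's answer $(\tilde x,\tilde y)$, project $((Uu)^T\tilde x,\tilde y)$ onto $\Omega$ and apply those two expressions. This defines estimates $\tilde\zeta_j$. If $\|z\|\le1/3$ and the answer is $\varepsilon$-accurate, then

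$$|\tilde\zeta_j-\zeta_j|\le L_1\varepsilon_j\quad(0\le j\le p),\qquad \varepsilon_0=\varepsilon,\quad \varepsilon_1=\dots=\varepsilon_p=\varepsilon/\gamma,\tag{3.8}$$

where $L_1$ depends only on $\kappa$. So (3.8) holds with probability at least $19/40$.

We next bound this probability from above. We may assume $E_{T+r}>0$. Generate the run as in Lemma 5, and condition on the observations and the auxiliary randomness. The estimates $\tilde\zeta_j$ are then fixed. By (G), each $\zeta_j$ is Gaussian with standard deviation $d_j=\operatorname{dist}_\Lambda(w_j,\mathcal K)$.

The event (3.5) depends only on the auxiliary randomness. Since $\prod_j\varepsilon_j=Z$, on that event some index $j$ satisfies

$$\frac{d_j}{\varepsilon_j}\ge R:=\frac{(E_{T+r}/Z)^{1/r}}{240\kappa D^3}.$$

For this index, the inequality in (3.8) has conditional probability at most $L_1/R$. Therefore $19/40\le1/10+L_1/R$. This gives $R\le3L_1$, which is (3.6).

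For the last assertion, let $p\ge1$ and take instead

$$M=M_0,\qquad b=c,\qquad C=c\,\psi^T/a,$$

where $\psi\in\mathbb R^p$ has independent centered Gaussian entries of variance $\sigma^2=\gamma^2/(180\kappa^2p)$. With probability at least $19/20$ we have $\|\psi\|\le\gamma/(3\kappa)$, and the problem is in the class. Its minimum-norm solution is

$$x=\tau M_0^{-1}c/a,\qquad y=\tau\psi,\qquad \tau=a/(1+\|\psi\|^2).$$

As before, an accurate step determines $\psi=y/\tau$ to within $L_1\varepsilon$, after increasing $L_1$ if necessary.

Each product reveals at most one linear functional of $\psi$. If $T<p$, then by (G) some unit direction still has conditional standard deviation $\sigma$. Hence $19/40\le L_1\varepsilon/\sigma$, which is impossible when $L\sqrt p\,\varepsilon<\gamma$. $\square$

For several square systems, the extra similarity is not needed.

**Theorem 4.** *Let $\mathcal M$ be admissible. Suppose that, for every $M\in\mathcal M$ and all orthonormal $b_1,\dots,b_r$, a method with $T$ products achieves $\|b_j-Mx_j\|\le\eta_j$ for all $j$ with probability at least $1/2$. Then*

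$$E_{T+r}\le\prod_{j=1}^r\big(240\kappa^2(T+r+1)^3\eta_j\big).$$

*Proof.* Use Lemma 5 with $P=I$ and $b_j=Uc_{j-1}$, and adjoin the vectors $U^Tx_j$ to $\mathcal K$. With positive probability, the method succeeds and the conclusion of Lemma 4 holds. Since $\Lambda\preceq I$, we then have

$$\operatorname{dist}_\Lambda(w_{j-1},\mathcal K)\le\|w_{j-1}-U^Tx_j\|\le\kappa\eta_j .$$

Multiply these inequalities and apply Lemma 4. $\square$

Theorems 2 and 3 combine into the law stated in Chapter 1. Let $k(\eta)$ be the least $k$ with $E_k\le\eta$. Let $T^*(p,\varepsilon)$ be the least number of products with which some method returns an $\varepsilon$-accurate step, with probability at least $1/2$, on every problem in $\mathcal P(\mathcal M,p,1)$.

**Corollary 1.** *Let $\mathcal M$ be admissible, with $E_k<1$ for some $k$, and fix $\delta\in(0,1)$. Let $\varepsilon\to0$ with $\log(p+1)=o(\log(1/\varepsilon))$. Then, eventually,*

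$$\max\big\{p,\ k(\varepsilon^{(1-\delta)(p+1)})-p-1\big\}\ \le\ T^*(p,\varepsilon)\ \le\ k(\varepsilon^{(1+\delta)(p+1)})+2p .$$

*Proof.* Submultiplicativity makes $E_k$ decay at least geometrically. Thus $k=k(\varepsilon^{(1+\delta)r})$ is $O(r\log(1/\varepsilon))$, and eventually $L(k+1)\sqrt r\le\varepsilon^{-\delta}$. Then (3.3) holds, which gives the upper bound. That bound implies $L(T^*+r+1)^3\le\varepsilon^{-\delta}$ eventually. Since also $L\sqrt p\,\varepsilon<1$ eventually, Theorem 3 gives the lower bound. $\square$

## 3.4 Inexact Products

Jacobian-free codes often approximate products by finite differences. Say that the products have *error $\nu$* if a request for $Av$ may return any vector within $\nu\|v\|$ of it. The small weights in PGMRES might seem to make such errors fatal. In fact, they only replace $\mathcal M$ by a neighborhood of it.

For $\nu\le1/(2\kappa)$, the family

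$$\mathcal M_\nu=\{M+\Delta:\ M\in\mathcal M,\ \|\Delta\|\le\nu\}$$

is admissible with constant $2\kappa$.

We implement PNS with orthonormal requests. To multiply a vector, request the product only for its normalized component orthogonal to all earlier requests. Recover the rest by linearity from the stored answers.

**Theorem 5.** *Let $\mathcal M$ be admissible and $0<\varepsilon\le\gamma\le1$. Suppose that the products have error $\nu$ and that all other arithmetic is exact.*

1. *Let $T=k+2p$ and $L\nu\sqrt T\le\varepsilon$. If (3.3) holds for the family $\mathcal M_{2\nu\sqrt T}$, then PNS, run with parameters $4\kappa$, $2\gamma$ and $\varepsilon/3$, returns an $\varepsilon$-accurate step within $T$ products on every problem in $\mathcal P(\mathcal M,p,\gamma)$.*
2. *Let $L\nu\le\varepsilon$. Suppose a method with $T$ products returns an $\varepsilon$-accurate step with probability at least $1/2$, for every problem in that class and every permitted choice of errors. Then (3.6) holds for the family $\mathcal M_{\nu/2}$.*

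*Proof.* For the first part, we use the backward-error view of inexact Krylov methods [15]. Follow the algorithm for at most $T$ products. Let the orthonormal requests be $v_i$, with errors $f_i$. The run coincides with an exact run for

$$\tilde A=A+\sum_if_iv_i^T,\qquad \|\tilde A-A\|\le\nu\sqrt T .$$

The square block of $\tilde A$ is similar, by $S$, to a member of $\mathcal M_{2\nu\sqrt T}$. The other block has norm at most $2\gamma$. By Theorem 2, the run stops within $T$ products and returns an $(\varepsilon/3)$-accurate step for $\tilde A$. Lemma 1, with $\mu=4\kappa$, gives $\|\tilde A^+b-A^+b\|\le(\varepsilon/3)\|A^+b\|$. The step is therefore $\varepsilon$-accurate for $A$.

For the second part, each matrix $\tilde A$ from $\mathcal P(\mathcal M_{\nu/2},p,\gamma)$ is within $\nu$ of a matrix $A$ from $\mathcal P(\mathcal M,p,\gamma)$. Exact products with $\tilde A$ are permitted answers for $A$. By Lemma 1, an $\varepsilon$-accurate step for $A$ is $2\varepsilon$-accurate for $\tilde A$. Now apply Theorem 3 to $\mathcal M_{\nu/2}$. $\square$

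# Chapter 4. Model Problems

The examples in this chapter are analytical. In each of them $\gamma=1$, $p$ is fixed, and $\varepsilon$ is small.

For comparison, apply separate or block GMRES to $\hat M$ with the right-hand sides $c_0,\dots,c_p$. Their Krylov spaces are mutually orthogonal, so nothing is shared. Choose $M_0$ and $c$ from Lemma 2 with $D=l+1$. After $l$ steps on each system, which take $rl$ products, every residual is at least $E_l/\sqrt{2(l+1)}$. Conversely, $E_l$ bounds the relative residual for every member of $\mathcal M$. These bounds give the middle column of the table in Chapter 1.

## 4.1 Linear Convergence

Let $\mathcal M=\{M:\|I-M\|\le\rho\}$, where $0<\rho<1$. The polynomial $(1-\lambda)^k$ gives $E_k\le\rho^k$. The family contains normal matrices with eigenvalues anywhere on the circle $|\lambda-1|=\rho$. The maximum principle, applied to $q(\lambda)/(1-\lambda)^k$ outside that circle, gives the reverse inequality. Corollary 1 yields

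$$T^*(p,\varepsilon)\sim(p+1)\,\frac{\log(1/\varepsilon)}{\log(1/\rho)} .$$

Here one solve per null vector, as in [16], cannot be improved, even in the leading constant. This includes randomized methods and methods that never form a null-space basis.

## 4.2 Superlinear Convergence

Let $\mathcal M$ consist of the symmetric matrices with eigenvalues among $\lambda_j=1+\exp(-j)$, $j\ge1$. Such a spectrum imitates the identity plus a smoothing operator, although the multiplicities are unrestricted.

Placing zeros at $\lambda_1,\dots,\lambda_k$ gives $E_k\le\exp(-k(k+1)/2)$. For a lower bound, use Lagrange interpolation at $\lambda_1,\dots,\lambda_{k+1}$ to express $q(0)=1$. Since $\lambda_j\le2$ and $|\lambda_i-\lambda_j|\ge\frac12\exp(-\min\{i,j\})$ for $i\ne j$, this gives

$$1\le(k+1)\,4^k\exp(k(k+1)/2)\,E_k .$$

Hence $\log(1/E_k)=k^2/2+O(k)$, and

$$T^*(p,\varepsilon)\sim\sqrt{2(p+1)\log(1/\varepsilon)} .$$

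Packing saves a factor $\sqrt{p+1}$ over separate or block GMRES, and no method saves more.

## 4.3 Finitely Many Eigenvalues

Let $\mathcal M$ consist of the symmetric matrices with eigenvalues in a fixed set of $\ell$ nonzero numbers. Then $E_{\ell-1}>0$ and $E_\ell=0$. For small $\varepsilon$, block GMRES needs $(p+1)\ell$ products in the worst case. Algorithm PNS needs at most $\ell+2p$ for every $\varepsilon\in(0,1]$.

This example also shows how errors in the products limit the saving. Let $m$ be the polynomial of degree $\ell$ with $m(0)=1$ that vanishes at the given eigenvalues. There are constants $a_1,a_2>0$, depending on those eigenvalues, such that for small $\nu$

$$(a_1\nu)^{k/\ell}\le E_k(\mathcal M_\nu)\le(a_2\nu)^{\lfloor k/\ell\rfloor}.$$

The upper bound comes from powers of $m$. For the lower bound, every complex $\lambda$ with $|m(\lambda)|\le a_1\nu$ is an eigenvalue of a member of $\mathcal M_\nu$. Apply the maximum principle to $q^\ell/m^k$ outside this set.

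Each group of $\ell$ products thus supplies about $\log(1/\nu)$ digits, while the step requires about $(p+1)\log(1/\varepsilon)$ digits in total. Packing helps when the products are much more accurate than the step has to be.

# Chapter 5. Summary

## 5.1 Summary

On the classes of Definition 2, the cost of a transpose-free Moore–Penrose step is governed by the single tolerance $\varepsilon(\varepsilon/\gamma)^p$. Theorem 2 attains this cost with a deterministic method that does not know the family. Theorem 3 shows that no randomized method does better, up to the stated polynomial factors and $O(p)$ products. Theorem 5 carries both conclusions to inexact products.

## 5.2 Additional Applications

An $\varepsilon$-accurate step can be used in the nonlinear iteration. If $\|F'(x)^+\|\le\mu$, it satisfies

$$\|s\|\le(1+\varepsilon)\mu\|F(x)\|,\qquad \|F(x)+F'(x)s\|\le\varepsilon\mu\|F'(x)\|\,\|F(x)\| .$$

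These are the two properties of the step used in the local convergence proof of [16, Theorem 5]. That proof applies whenever $\varepsilon\mu\|F'(x)\|\le\eta_{\max}<1$.

In the other direction, for $F(x)=Ax-b$ the normal flow iteration from zero ends at $A^+b$, and a value of $F$ amounts to one product. Theorem 3 therefore bounds the number of function values that any derivative-free method needs to approximate this solution.

Theorems 1 and 4 also apply to square systems. When the family is symmetric, the transpose gives no additional information, so Theorem 4 covers methods that use it. For symmetric matrices with spectrum in $[1,\chi]$, where $\chi>1$, the Chebyshev formula for $E_k$ shows that $r$ systems with residual tolerance $\eta$ require

$$(1+o(1))\ r\log(1/\eta)\Big/\log\frac{\sqrt\chi+1}{\sqrt\chi-1}$$

products in the worst case, for fixed $r$ and $\eta\to0$.

## 5.3 Future Work

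Three restrictions remain. First, the polynomial factors leave a gap when $\log(1/\varepsilon)$ is not large compared with $\log p$. Second, the square block must be nonsingular, so a start exactly at a fold requires another choice of $Q$. Third, we count only products. PGMRES stores its whole basis, and its weights can be of order $\varepsilon^p$ or smaller, so its coefficient computations may need extended precision. We have not analyzed rounding in those computations or tested the method numerically.
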